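# On the Sparsity of Mixed-Integer Formulations of Binary Sets with Few Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum sparsity of a set $X\subseteq\{0,1\}^n$ is the smallest number of non-zeros per inequality with which $X$ can be modeled. Hojny, Lüthen, and Pfetsch studied this number in the original space. We allow $p$ general integer and $q$ continuous variables in addition to the original ones, without restricting the coefficients or the number of inequalities. For all $n$, $p$, and $q$, we show that the worst-case minimum sparsity is
$$\Theta\Big(1+\frac{n}{(p+1)(p+q+1)}\Big),$$
and that the parity set and almost all sets attain this order. In particular, every binary set has a formulation with three non-zeros per inequality and $9\lceil\sqrt n\rceil$ auxiliary integer variables. The order $\sqrt n$ is optimal in the worst case, whereas linearly many auxiliary variables are needed if they are all continuous or all binary. Our lower bounds are stated for individual sets, in terms of infeasible faces and infeasible neighbors. Finally, we show that for the parity set, sparsity three with $O(\sqrt n)$ auxiliary variables requires $2^{\Omega(\sqrt n)}$ inequalities.

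## 1 Introduction

Let $X\subseteq\{0,1\}^n$ be the feasible set of a binary optimization problem, and consider descriptions
$$X=\{x\in\mathbb Z^n:\ \exists\,(y,z)\in\mathbb Z^p\times\mathbb R^q\text{ with }Ax+By+Cz\le b\}.\tag{1}$$
We write $\sigma_{p,q}(X)$ for the smallest $s$ such that (1) holds for a system with at most $s$ non-zeros in each row of $(A,B,C)$.

Hojny, Lüthen, and Pfetsch [9, 10] investigated the case $p=q=0$. The main theorem of [9] expresses $\sigma_{0,0}(X)$ through the faces of the cube that contain no point of $X$. They also note that sparsity three can always be reached by introducing a variable for each partial sum of each row. This takes about $n$ variables for a single dense inequality. The two results concern the extreme cases of no auxiliary variables and of arbitrarily many, and they do not say what a given number of variables can achieve.

The closest result for the intermediate range that we know of concerns *binary* auxiliary variables. Using the satisfiability coding lemma of Paturi, Pudlák, and Zane [17], Emdin et al. [6] showed that an encoding of parity with $t$ such variables needs clauses of width at least $n/(t+1)$, which is tight up to an additive constant. Their argument enumerates the values of the auxiliary variables, so it does not apply to general integer or continuous ones. Dey et al. [4] showed that sparse inequalities can approximate a polytope much better in an extended space. Other lower bounds concern the number of inequalities rather than their sparsity, see Kaibel and Weltge [11] for the original space and [3, 8, 19] for formulations with few integer variables.

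In this article, we extend the study of minimum sparsity to all $p$ and $q$. Throughout, let
$$\Delta:=(p+1)(p+q+1).$$

First, we extend the lower bound by infeasible faces. For $s\ge2$, a description (1) of sparsity $s$ can exist only if $\sigma_{0,0}(X)\le 2^p((q+1)(s-2)+2)$ (Theorem 5). Along the way, we correct the formula for $\sigma_{0,0}(X)$ as it is stated in [9].

Second, we construct sparse formulations of arbitrary binary sets. We prove $\sigma_{0,q}(X)\le3+\lceil n/q\rceil$ for $q\ge1$ (Proposition 9) and
$$\sigma_{p,q}(X)\le 2+\lceil 224\,n/\Delta\rceil$$
in general (Theorem 12). Thus, general integer variables give a quadratic saving over binary or continuous ones.

Third, we prove a matching lower bound. If at least $2^{n-\lambda}$ points of $X$ have at least $k$ infeasible neighbors in the cube, then
$$\sigma_{p,q}(X)\ge\frac{k}{40\Delta+10\lambda}$$
(Theorem 18). This leads to our main result, Theorem 19, which determines $\sigma_{p,q}(X)$ up to an absolute constant factor in the worst case, for the parity set, and for almost all sets.

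Note that (1) retains the original variables, so we do not consider general affine projections. Moreover, as in the definition of minimum sparsity in [9], neither the coefficients nor the number of rows are bounded. Our formulations have exponentially many rows, and Proposition 22 shows that the quadratic saving is in general impossible with polynomially many.

Section 2 fixes notation and recalls the results we use. Section 3 treats infeasible faces. The constructions are given in Section 4, and the lower bound and the main result follow in Section 5.

## 2 Basics of Sparse Extended Formulations

We write $[n]:=\{1,\dots,n\}$ and $t:=p+q$. Logarithms are to base 2. The set $X$ is always *non-trivial*, that is, $\emptyset\ne X\subsetneq\{0,1\}^n$.

**Definition 1.** A finite real system satisfying (1) is a *$(p,q)$-formulation* of $X$. It is *$s$-sparse* if each row of $(A,B,C)$ has at most $s$ non-zeros. A *witness* for $x\in X$ is a vector $(y,z)\in\mathbb Z^p\times\mathbb R^q$ such that $(x,y,z)$ satisfies the system.

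Auxiliary variables may remain unused, so $\sigma_{p,q}(X)\ge1$ is non-increasing in $p$ and $q$. All systems that we construct contain the bounds $0\le x\le\mathbb 1$, and an equation stands for two inequalities.

We identify a face of $[0,1]^n$ with its set of vertices. Its *codimension* is the number of coordinates it fixes. A binary point is *infeasible* if it is not in $X$, and a face is infeasible if all of its vertices are. Two binary points are *neighbors* if they differ in exactly one coordinate. The *parity set* $X_{\rm even}$ consists of the binary points with an even number of ones.

We use the following results from the literature.

**Theorem 2** (Helly, see [2]; Doignon [5]). *If finitely many convex sets in $\mathbb R^d$ have no common point, then some at most $d+1$ of them have no common point. If they have no common point in $\mathbb Z^d$, then some at most $2^d$ of them have no common point in $\mathbb Z^d$.*

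The *width* of a non-empty compact set $P$ with respect to a linear function $h$ is $\max_Ph-\min_Ph$.

**Theorem 3** (Flatness theorem, see [2, Section VII.8]). *A non-empty compact convex set in $\mathbb R^d$ without integer points has width at most $d^{5/2}$ with respect to some non-zero linear function with integer coefficients.*

The lower-dimensional case follows from the usual statement for convex bodies by passing to a small neighborhood.

**Theorem 4** (Frankl [7], Kalai [12]). *Let $(U_i,S_i)$, $i\in[m]$, be pairs of disjoint sets with $|U_i|\le a$ and $|S_i|\le b$. If $U_i\cap S_j\neq\emptyset$ for all $i<j$, then $m\le\binom{a+b}{b}$.*

## 3 Infeasible Faces

Define
$$\kappa(X):=\max_{\bar x\in\{0,1\}^n\setminus X}\ \min\{\operatorname{codim}F:\ F\text{ is an infeasible face with }\bar x\in F\}.$$
In Boolean complexity, this is the 0-certificate complexity of $X$. The first part of the next theorem is the infeasible face argument of [9], and we claim no novelty for it.

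**Theorem 5.** *We have $\sigma_{0,0}(X)=\kappa(X)$. Moreover, if $X$ has an $s$-sparse $(p,q)$-formulation, where $s\ge2$, then*
$$\kappa(X)\le 2^p\big((q+1)(s-2)+2\big).$$

*Proof.* An infeasible face $\{x:x_I=\beta\}$ is cut off by $\|x_I-\beta\|_1\ge1$. On the cube, this is an $|I|$-sparse linear inequality that is valid for $X$. Hence, $\sigma_{0,0}(X)\le\kappa(X)$. Conversely, if $\bar x$ violates a valid inequality, then fixing the support of this inequality as in $\bar x$ yields an infeasible face.

For the second part, we eliminate $z$. The projection is described by the inequalities $\mu^\top(Ax+By)\le\mu^\top b$, where $\mu$ runs through the extreme rays of $\{\mu\ge0:\mu^\top C=0\}$. If $\mu$ has $k$ non-zeros, the corresponding rows of $C$ form a matrix of rank $k-1$. Thus, $k\le q+1$, and this matrix has at least $k-1$ non-zero columns. Each of them has at least two non-zeros, because $\mu^\top C=0$. The combined inequality therefore has at most
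$$ks-2(k-1)\le(q+1)(s-2)+2$$
non-zeros.

Let $\bar x$ be infeasible. By Theorem 2, at most $2^p$ combined inequalities suffice to exclude all $y\in\mathbb Z^p$ for $x=\bar x$. Fixing the $x$-variables that occur in them gives an infeasible face containing $\bar x$. ∎

**Remark 6.** Theorem 18 of the December 2017 version [9] uses the largest codimension of an inclusion-maximal infeasible face in place of $\kappa(X)$. This can be too large, since such a face may be covered by other infeasible faces. The set
$$X=\{x\in\{0,1\}^5:\ x_1+x_2+x_5\ge1,\ \ x_3+x_4-x_5\ge0\}$$
has a 3-sparse formulation, although $x_1=\dots=x_4=0$ defines an inclusion-maximal infeasible face.

**Example 7.** Let $X=\{0,1\}^n\setminus\{0\}$ with $n\ge3$, so that $\kappa(X)=n$. Partition $[n]$ into blocks $B_0,\dots,B_q$, and consider the chain
$$z_\ell+\sum_{i\in B_\ell}x_i\ge z_{\ell+1},\qquad \ell=0,\dots,q,$$
with constants $z_0=0$ and $z_{q+1}=1$ and variables $z_1,\dots,z_q\in[0,1]$. At sparsity $s$, it accommodates $(q+1)(s-2)+2$ original variables. Hence, $\sigma_{0,q}(X)=2+\lceil(n-2)/(q+1)\rceil$, and Theorem 5 is sharp for $p=0$.

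For $p>0$, divide $[n]$ into groups indexed by $\eta\in\{0,1\}^p$. Write one chain for each group, always with the same $z$, and add $\|y-\eta\|_1$ to its left-hand sides, where $y\in\{0,1\}^p$. This gives $\sigma_{p,q}(X)\le p+2+\lceil n/(2^p(q+1))\rceil$. Thus, the factor $2^p(q+1)$ in Theorem 5 cannot be decreased.

We will see that the exponential gain in this example is not typical.

## 4 Sparse Formulations of Arbitrary Binary Sets

An integer sequence $g$ on $\{0,\dots,N-1\}$, $N\ge2$, is *convex* if
$$\nabla^2g(a):=g(a-1)-2g(a)+g(a+1)\ge0\qquad\text{for }1\le a\le N-2.$$
We extend it to $\mathbb R$ as the maximum of the affine functions that interpolate consecutive values. A constraint $v\ge g(u)$ with a convex piecewise linear function $g$ is then a finite system of linear inequalities in $u$ and $v$.

We also use implications of the form "$x_B=\beta\Rightarrow$ inequality". They are modeled by relaxing the inequality by a multiple of $\|x_B-\beta\|_1$, which adds $|B|$ non-zeros. In each construction, we specify one witness for every $x\in X$. We choose the multiple so large that these finitely many witnesses satisfy the relaxed inequality whenever $x_B\ne\beta$.

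### 4.1 Continuous Auxiliary Variables

For $\xi\in\{0,1\}^d$, let $\langle\xi\rangle:=\sum_{i=1}^d2^{i-1}\xi_i$. The following lemma tests the equation $a=\langle\xi\rangle$ by a sum of convex functions of $a$, each of which sees only one block of $\xi$.

**Lemma 8.** *Let $d\ge1$ and $N=2^d$, let $B_1,\dots,B_L$ be a partition of $[d]$ into possibly empty blocks, and let $f\colon\{0,\dots,N-1\}\to\mathbb Z$. There are convex integer sequences $g_{\ell,\beta}$, for $\ell\in[L]$ and $\beta\in\{0,1\}^{B_\ell}$, such that for all $\xi\in\{0,1\}^d$ and $a\in\{0,\dots,N-1\}$,*
$$\sum_{\ell=1}^Lg_{\ell,\xi_{B_\ell}}(a)\ \begin{cases}=f(a)&\text{if }a=\langle\xi\rangle,\\ \ge f(a)+1&\text{otherwise.}\end{cases}$$

*Proof.* Sums of convex sequences are convex, so it suffices to treat singleton blocks. Let $R:=8(N^2+\max|f|)$ and
$$o_i(a):=2(a\bmod 2^i)+1-2^i.$$
This number is odd and has absolute value less than $N$. It is positive exactly if the $i$-th bit of $a$, that of weight $2^{i-1}$, equals 1. Put
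$$e_{i,0}(a):=R^i\max\{o_i(a),0\}^2,\qquad e_{i,1}(a):=R^i\max\{-o_i(a),0\}^2,\qquad h_\xi:=\sum_{i=1}^d e_{i,\xi_i}.$$
Then $h_\xi(a)=0$ for $a=\langle\xi\rangle$, and $h_\xi(a)\ge1$ otherwise.

We claim that $h_\xi+f$ is convex. Fix $1\le a\le N-2$, and let $i$ be the highest bit in which one of $a-1$, $a$, $a+1$ differs from $\xi$. The terms of $h_\xi$ with index above $i$ vanish at all three points. Since the three points share all bits above $i$, the function $o_i$ takes consecutive odd values on them. At least one of these values has the sign that makes $e_{i,\xi_i}$ positive. Consequently, $\nabla^2e_{i,\xi_i}(a)\in\{R^i,7R^i,8R^i\}$. The terms with index below $i$ contribute at least
$$-2N^2\sum_{k<i}R^k\ge-4N^2R^{i-1}\ge-R^i/2.$$
Thus, $\nabla^2h_\xi(a)\ge R/2\ge4\max|f|$, which proves the claim.

It remains to make the individual summands convex. Add $f$ to both $e_{1,0}$ and $e_{1,1}$, and then let $m_i(a):=\min_{\beta\in\{0,1\}}\nabla^2e_{i,\beta}(a)$. The bits of $\xi$ can be chosen independently, so
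$$\sum_{i=1}^dm_i(a)=\min_\xi\nabla^2(h_\xi+f)(a)\ge0.$$
Choose integer sequences $\theta_i$ with $\nabla^2\theta_i=m_i$ for $i\ge2$, and let $\theta_1:=-\sum_{i\ge2}\theta_i$. Then $\nabla^2\theta_1\le m_1$. Hence, all sequences $g_{i,\beta}:=e_{i,\beta}-\theta_i$ are convex, and $\sum_ig_{i,\xi_i}=h_\xi+f$. ∎

**Proposition 9.** *For every $L\ge1$, the set $X$ has*

a) *a $(3+\lceil n/L\rceil)$-sparse formulation with $L$ auxiliary variables, and*

b) *a $(2+\lceil n/L\rceil)$-sparse formulation with $2L$ auxiliary variables.*

*Each auxiliary variable may be declared either continuous or integer.*

*Proof.* Apply Lemma 8 with $d=n$ and blocks of size at most $\lceil n/L\rceil$, where $f(\langle x\rangle)$ is 0 for $x\in X$ and 1 otherwise. With constants $V_0=V_L=0$, impose $0\le u\le 2^n-1$ and
$$x_{B_\ell}=\beta\ \Rightarrow\ V_\ell-V_{\ell-1}\ge g_{\ell,\beta}(u),\qquad\ell\in[L],\ \beta\in\{0,1\}^{B_\ell}.$$
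For $x\in X$, an integral witness is given by $u=\langle x\rangle$ and the partial sums of the values $g_{\ell,x_{B_\ell}}(u)$.

For a binary $x\notin X$, the sum $\sum_\ell g_{\ell,x_{B_\ell}}(u)$ is at least 1 at all integers in $[0,2^n-1]$, and by interpolation on the whole interval. The constraints, however, force it to be at most 0. This proves a). For b), replace each difference by a new variable $v_\ell=V_\ell-V_{\ell-1}$. ∎

### 4.2 Integer Auxiliary Variables

With integer variables, we can use the same $v_1,\dots,v_L$ for many tests. Each test acts on one digit of these variables in a large base, and integrality removes the error caused by the lower digits. To keep the constraints convex and sparse, we need a change of coordinates.

For $N\ge2$, we call the sets $I_c:=\{cN,\dots,cN+N-1\}$ *segments*.

**Lemma 10.** *Consider finitely many strictly increasing integer sequences $\Phi$ on $I_0\cup\dots\cup I_{m-1}$, each of which is convex on every segment. There are integers $\psi(k)$ and $\eta(c)$, a convex piecewise linear function $\Theta$ on $\mathbb R$, and for each $\Phi$ a non-decreasing convex piecewise linear function $\hat\Phi$ on $\mathbb R$, such that*
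$$\Phi(k)=\hat\Phi(\psi(k))\quad\text{and}\quad\psi(k)=\eta(c)+\Theta(k-2cN)\qquad\text{for all }0\le c<m,\ k\in I_c.$$

*Proof.* Let $R\ge2$ be an integer upper bound on all increments $\Phi(k+1)-\Phi(k)$. Set $\psi(0):=0$ and, for $k\in I_c$,
$$\psi(k+1)-\psi(k):=\begin{cases}R^{2(m-c)}&\text{if }k+1\in I_c,\\ R^{2(m-c)-1}&\text{otherwise.}\end{cases}$$
Consider two consecutive quotients $(\Phi(k+1)-\Phi(k))/(\psi(k+1)-\psi(k))$. If their denominators agree, both steps lie in one segment, and the quotients do not decrease by convexity. Otherwise, the denominator drops by the factor $R$, while both numerators lie in $[1,R]$. Again, the quotients do not decrease. Hence, the points $(\psi(k),\Phi(k))$ lie on the graph of an increasing convex piecewise linear function $\hat\Phi$.

Let $\Theta(0):=0$, and let $\Theta$ be continuous with slope $R^{2(m-c)}$ on $[-cN,-cN+N]$, extended affinely at both ends. The slopes increase from left to right, so $\Theta$ is convex. Finally, $\psi(k)-\Theta(k-2cN)$ is an integer that is constant on $I_c$, and we call it $\eta(c)$. ∎

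**Proposition 11.** *Let $J$, $L$, and $r$ be positive integers with $n\le JLr$. Then $X$ has an $(r+2)$-sparse formulation with $7J+2L$ auxiliary variables. Of these, $2J$ are integer, and each of the others may be declared either continuous or integer.*

*Proof.* We may assume $n=JLr$, by appending zeros to the points of $X$ and substituting zero for the new coordinates at the end. Write $x=(x^1,\dots,x^J)$ and $x^j=(x^{j,1},\dots,x^{j,L})$ with $x^{j,\ell}\in\{0,1\}^r$. Let $N:=2^{Lr}$ and $K_j:=\{0,\dots,N^j-1\}$. The first $j$ parts of $x$ are encoded by $c_j(x)\in K_j$, where
$$c_0(x):=0,\qquad c_j(x):=Nc_{j-1}(x)+\langle x^j\rangle.$$

*The data.* For $j\in[J]$, apply Lemma 8 on each segment $I_c\subseteq K_j$, with $f(a)=-(cN+a)^2$. This gives sequences $\gamma_{j,\ell,\beta}$ on $K_j$, for $\ell\in[L]$ and $\beta\in\{0,1\}^r$, that are convex on every segment. Let the integer $T$ exceed twice the largest absolute value of any of them, and put
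$$\Gamma_{j,\ell,\beta}(k):=T(k+1)+\gamma_{j,\ell,\beta}(k).$$
These numbers are positive, and $\Gamma_{j,\ell,\beta}(k)<\Gamma_{j,\ell,\beta'}(k+1)$ for all $\beta$ and $\beta'$. For $\xi=(\xi^1,\dots,\xi^L)\in\{0,1\}^{Lr}$, we have
$$\sum_{\ell=1}^L\Gamma_{j,\ell,\xi^\ell}(k)=LT(k+1)-k^2+\pi_j(k,\xi),\tag{2}$$
where the integer $\pi_j(k,\xi)\ge0$ vanishes exactly if $k\bmod N=\langle\xi\rangle$.

Let the integer $W$ exceed $L$ times the largest value of any $\Gamma_{j,\ell,\beta}$. Starting from $G_{0,\ell}(0):=0$, define for $k\in K_j$
$$\Phi_{j,\ell,\beta}(k):=W\,G_{j-1,\ell}(\lfloor k/N\rfloor)+\Gamma_{j,\ell,\beta}(k),\qquad G_{j,\ell}(k):=\Phi_{j,\ell,\xi^\ell}(k),$$
where $\xi$ is given by $\langle\xi\rangle=k\bmod N$. By induction on $j$, all these sequences are strictly increasing. Moreover, $\Phi_{j,\ell,\beta}$ is convex on every segment. For each $j$, Lemma 10 therefore provides $\psi_j$, $\eta_j$, $\Theta_j$, and functions $\hat\Phi_{j,\ell,\beta}$. Let $\Lambda:=2\max_{j,c}|\eta_j(c)|$.

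*The system.* The integer variables are $u_j$ and $\hat u_j$ for $j\in[J]$. The other variables are $e_j,\alpha_j,\rho_j,d_j,D_j$ for $j\in[J]$ and $v_\ell,V_\ell$ for $\ell\in[L]$. With constants $u_0=\hat u_0=D_0=V_0=0$, we impose for all $j\in[J]$ and $\ell\in[L]$:

$$0\le u_j-Nu_{j-1}\le N-1,\tag{3a}$$
$$\hat u_j\ge2ku_j-k^2,\qquad k\in K_j,\tag{3b}$$
$$e_j\ge\eta_j(c)-\Lambda\,(\hat u_{j-1}-2cu_{j-1}+c^2),\qquad c\in K_{j-1},\tag{3c}$$
$$\alpha_j=u_j-2Nu_{j-1},\qquad\rho_j\ge e_j+\Theta_j(\alpha_j),\tag{3d}$$
$$x^{j,\ell}=\beta\ \Rightarrow\ v_\ell\ge W^{J-j}\,\hat\Phi_{j,\ell,\beta}(\rho_j),\qquad\beta\in\{0,1\}^r,\tag{3e}$$
$$d_j=LT(u_j+1)-\hat u_j,\qquad D_j=WD_{j-1}+d_j,\qquad V_\ell=V_{\ell-1}+v_\ell,\tag{3f}$$
$$V_L\le W^{J-j}(D_j+1)-1,\tag{3g}$$
$$\hat u_J-2c_J(\bar x)\,u_J+c_J(\bar x)^2\ge1,\qquad\bar x\in\{0,1\}^n\setminus X.\tag{3h}$$

The rows of (3e) have at most $r+2$ non-zeros, and all other rows have at most three.

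*Every $x\in X$ has a witness.* Abbreviate $c_j=c_j(x)$ and set
$$u_j=c_j,\qquad\hat u_j=c_j^2,\qquad e_j=\eta_j(c_{j-1}),\qquad\rho_j=\psi_j(c_j),\qquad v_\ell=G_{J,\ell}(c_J).$$
The equations determine the remaining variables, and all values are integers. Constraints (3a)–(3d) hold by construction, since the bracket in (3c) equals $(c_{j-1}-c)^2$. Constraint (3h) holds because $c_J$ is injective on $\{0,1\}^n$. Constraint (3e) follows from
$$G_{J,\ell}(c_J)\ge W^{J-j}G_{j,\ell}(c_j)=W^{J-j}\Phi_{j,\ell,x^{j,\ell}}(c_j).$$
By (2), we have $d_j=\sum_\ell\Gamma_{j,\ell,x^{j,\ell}}(c_j)\in\{1,\dots,W-1\}$, and therefore
$$D_j=\sum_{\ell=1}^LG_{j,\ell}(c_j).\tag{4}$$
Hence, $V_L=D_J=W^{J-j}D_j+\sum_{i>j}W^{J-i}d_i$, which gives (3g).

*Every solution has $x\in X$.* Consider a solution in which $x$, $u$, and $\hat u$ are integral. We show by induction that $u_j=c_j(x)$ and $\hat u_j=u_j^2$. This holds for $j=0$. Assume that it holds for all indices below $j$. Then (3f) implies that $D_{j-1}$ has the value given in (4).

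By (3a), $u_j$ lies in the segment $I_c$ with $c=c_{j-1}(x)$. Constraint (3c) gives $e_j\ge\eta_j(c)$, so (3d) gives $\rho_j\ge\psi_j(u_j)$. The functions $\hat\Phi_{j,\ell,\beta}$ are non-decreasing. Thus, summing (3e) and using (2), we obtain
$$\frac{V_L}{W^{J-j}}\ \ge\ \sum_{\ell=1}^L\Phi_{j,\ell,x^{j,\ell}}(u_j)\ =\ D_j+(\hat u_j-u_j^2)+\pi_j(u_j,x^j).$$
By (3g), the left-hand side is less than $D_j+1$. The last two summands are non-negative integers, the first of them by (3b). Both must therefore vanish. This means that $\hat u_j=u_j^2$ and $u_j=Nc+\langle x^j\rangle=c_j(x)$, which completes the induction.

Finally, (3h) states that $c_J(x)\ne c_J(\bar x)$ for every infeasible $\bar x$. Hence, $x\in X$. ∎

**Theorem 12.** *For all $p,q\ge0$ and every non-trivial $X\subseteq\{0,1\}^n$,*
$$\sigma_{p,q}(X)\le2+\lceil224\,n/\Delta\rceil.$$
*Moreover, $\sigma_{p,0}(X)\le3$ for $p=9\lceil\sqrt n\rceil$.*

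*Proof.* If $p\ge14$, let $J:=\lfloor p/14\rfloor$ and $L:=\lfloor t/4\rfloor$. Then $2J\le p$ and $7J+2L\le t$. Since $\Delta\le28J\cdot8L$, Proposition 11 with $r=\lceil n/(JL)\rceil$ gives the bound.

If $p\le13$ and $t\ge2$, use Proposition 9 b) with $L:=\lfloor t/2\rfloor$, for which $\Delta\le14\cdot4L$. If $t\le1$, then $\Delta\le4$, and $\sigma_{p,q}(X)\le n$ suffices.

The last statement is Proposition 11 with $J=L=\lceil\sqrt n\rceil$ and $r=1$. ∎

## 5 Lower Bounds on the Sparsity in Extended Spaces

The neighborhood bound of [9, Lemma 11] looks at the feasible neighbors of a single infeasible point. By Example 7, one point cannot give a bound that matches Theorem 12. We therefore show that a sparse formulation does not allow *many* feasible points to have many infeasible neighbors.

The proof has two steps. We first select witnesses in a structured way, and then we count.

### 5.1 Selecting Witnesses by Decision Lists

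We use the decision lists of Rivest [18].

**Definition 13.** A function $\omega$ on $Y\subseteq\{0,1\}^n$ *has a $K$-list* if there is a finite sequence of labeled faces of codimension at most $K$ that covers $Y$, such that $\omega(x)$ is the label of the first face containing $x$ for every $x\in Y$.

**Observation 14.** *Suppose that $\omega$ has a $K$-list and that the restriction of $\omega'$ to each fiber of $\omega$ has a $K'$-list. Then $(\omega,\omega')$, and hence every function of this pair, has a $(K+K')$-list.*

*Proof.* Replace each face $F$ of the first list by its non-empty intersections with the faces of the list that belongs to the label of $F$, keeping their order. ∎

Fix an $s$-sparse $(p,q)$-formulation of $X$ and a witness $(y(x),z(x))$ for every $x\in X$. Add bounds on the auxiliary variables that all these witnesses satisfy.

For a face $F$, take the rows all of whose $x$-variables are fixed in $F$, and substitute the fixed values. These rows include the bounds, so they define a polytope $Q_F\subseteq\mathbb R^t$. We write $Q_x$ for $Q_{\{x\}}$. If $F\subseteq F'$, then $Q_F\subseteq Q_{F'}$.

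For a linear function $h$ on $\mathbb R^t$, order the points $w$ lexicographically by $(h(w),w_1,\dots,w_t)$. Let $\operatorname{opt}_h(P)$ be the largest point of a non-empty polytope $P$. The next lemma rests on the standard fact that this point is determined by $t$ constraints, cf. [16].

**Lemma 15.** *Let $H\subseteq\mathbb R^t$ be an affine subspace, let $h$ be linear, and let $Y$ be a set of binary points with $Q_x\cap H\ne\emptyset$ for all $x\in Y$. Every $x\in Y$ lies in a face $F$ of codimension at most $ts$ with*
$$\operatorname{opt}_h(Q_F\cap H)=\operatorname{opt}_h(Q_x\cap H).$$
*Moreover, the function $x\mapsto\operatorname{opt}_h(Q_x\cap H)$ on $Y$ has a $ts$-list.*

*Proof.* The points of $H$ that are strictly larger than $\operatorname{opt}_h(Q_x\cap H)$ form a convex set that misses $Q_x$. Since $Q_x\ne\emptyset$, Helly's theorem shows that this set already misses the intersection of at most $t$ of the halfspaces defining $Q_x$. We obtain $F$ by fixing the $x$-variables of the corresponding rows as in $x$.

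For the second statement, take all faces $F$ of codimension at most $ts$ with $Q_F\cap H\neq\emptyset$. Label them by $\operatorname{opt}_h(Q_F\cap H)$ and sort them by increasing label. Every face containing $x$ has label at least $\operatorname{opt}_h(Q_x\cap H)$, and one of them attains this value. ∎

We now take integrality into account. Branching on flat directions goes back to Lenstra [14], and it was used for lower bounds on formulations in [3, 8]. Grouping witnesses by residue classes is familiar from the midpoint argument of Lubin et al. [15].

**Lemma 16.** *The set $X$ can be partitioned into at most $2^{3p^2}$ classes such that, on each class, some function that assigns a witness to every point has a $2(p+1)ts$-list.*

*Proof.* Let $M:=8^p$, and partition $X$ according to $y(x)\bmod M$. There are at most $M^p=2^{3p^2}$ classes. We prove the following statement by induction on $d$; the lemma is the case $d=p$.

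> Let $Y$ be a non-empty subset of a class, and let all $y(x)$, $x\in Y$, lie in a rational affine subspace $E\subseteq\mathbb R^p$ of dimension $d$. Then some witness function on $Y$ has a $2(d+1)ts$-list.

Let $H:=E\times\mathbb R^q$. If $d=0$, every point of $Q_x\cap H$ is a witness, and Lemma 15 applies.

Let $d\ge1$, and denote the projection of $Q_F\cap H$ to $\mathbb R^p$ by $P_F$. Call a linear function $h$ on $\mathbb R^p$ *admissible* if it is non-constant on $E$ and integral on $(E-E)\cap\mathbb Z^p$. When $E\cap\mathbb Z^p$ is identified with $\mathbb Z^d$, these are the functions of Theorem 3. Since $Y$ lies in one class,
$$h(y(x))-h(y(x'))\in M\mathbb Z\qquad\text{for all }x,x'\in Y.\tag{5}$$

Call a face $F$ *thin* if it has codimension at most $2ts$ and $P_F$ is non-empty and has width less than $M$ with respect to some admissible $h$. List all thin faces, each labeled by itself, followed by the whole cube with label $*$. This is a $2ts$-list. By Observation 14, it suffices to find a witness function with a $2dts$-list on each of its non-empty fibers in $Y$.

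First, consider the fiber of a thin face $F$. Its points satisfy $y(x)\in P_F$, so $h(y(x))$ is constant on the fiber by (5). The vectors $y(x)$ thus lie in a rational affine subspace of dimension $d-1$, and the induction hypothesis applies.

Second, consider a point $x$ in the fiber of $*$. Then $P_x$ has width at least $M$ with respect to every admissible $h$. Indeed, otherwise the two faces that Lemma 15 provides for $h$ and $-h$ would intersect in a thin face containing $x$. It follows that $P_x$ has dimension $d$, because a lower-dimensional polytope has a translate in $E$ without integer points, to which Theorem 3 applies.

We construct points $a_i,b_i\in Q_x\cap H$ for $i=1,\dots,d$, and we denote the projection of $a_i-b_i$ to $\mathbb R^p$ by $\delta_i$. In step $i$, choose a linear function $h_i$ on $\mathbb R^p$ that is non-constant on $E$ and vanishes on $\delta_1,\dots,\delta_{i-1}$. We make this choice depend only on these vectors. Let
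$$a_i:=\operatorname{opt}_{h_i}(Q_x\cap H),\qquad b_i:=\operatorname{opt}_{-h_i}(Q_x\cap H).$$
By Lemma 15 and Observation 14, the function $x\mapsto(a_1,b_1,\dots,a_d,b_d)$ has a $2dts$-list on the fiber. It remains to show that $R:=\operatorname{conv}\{a_i,b_i:i\in[d]\}\subseteq Q_x$ meets $\mathbb Z^p\times\mathbb R^q$, since a witness can then be chosen as a function of $R$.

The number $h_i(\delta_i)>0$ is the width of $P_x$ with respect to $h_i$. In particular, $\delta_1,\dots,\delta_d$ is a basis of $E-E$. Write a vector of $P_x-P_x$ as $\sum_i\mu_i\delta_i$. Applying $h_i$ gives $|\mu_i|\le1+\sum_{k>i}|\mu_k|$. Hence, $|\mu_i|\le2^{d-i}$ and $\sum_i|\mu_i|<2^d$. For every admissible $h$, we conclude that
$$\max_i|h(\delta_i)|\ge M/2^d\ge4^d>d^{5/2}.$$
By Theorem 3, the projection of $R$ to $E$ contains an integer point, as required. ∎

### 5.2 Counting Points with Many Infeasible Neighbors

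For $K=0$, all points in the next lemma share one witness, and the statement is a form of the counting bound of Paturi, Pudlák, and Zane [17]. What matters here is that $K$ enters additively. Theorem 4 has been applied to Helly-type counting problems before, see Alon and Kalai [1].

**Lemma 17.** *Consider an $s$-sparse formulation of $X$, a set $Y\subseteq X$, and integers $K,L\ge0$. Suppose that some witness function $\omega$ on $Y$ has a $K$-list and that every point of $Y$ has at least $5K+10sL$ infeasible neighbors. Then $|Y|\le2^{n-L}$.*

*Proof.* We may assume $L\ge1$. We write $x^S$ for the point obtained from $x$ by flipping the coordinates in $S$.

For $x\in Y$, let $F(x)$ be the first face of the list that contains $x$, and let $I(x)$ be its set of fixed coordinates. There are at least $4K+10sL$ indices $i\notin I(x)$ for which $x^{\{i\}}$ is infeasible. For each of them, choose a row violated by $(x^{\{i\}},\omega(x))$, and let $T_i(x)$ index the $x$-variables of this row. Then $i\in T_i(x)$ and $|T_i(x)|\le s$. Call a set $S$ of $L$ such indices *good for $x$* if $T_i(x)\cap S=\{i\}$ for all $i\in S$.

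We first bound the number of good sets from below. On the indices above, draw an arc from $i$ to $k\ne i$ if $k\in T_i(x)$. All out-degrees are at most $s-1$, so at least $2K+5sL$ indices have in-degree at most $2(s-1)$. Choose $L$ pairwise non-adjacent indices among them, one after another. Each choice excludes at most $3s$ indices, so at least $2(K+sL)$ are available in every step. Hence, there are at least $2^L(K+sL)^L/L!$ good sets for $x$.

Next, fix $\bar x\in\{0,1\}^n$, and consider all pairs $(x,S)$ such that $x\in Y$, $S$ is good for $x$, and $x^S=\bar x$. Order them by the position of $F(x)$ in the list, breaking ties arbitrarily. Let
$$U(x,S):=I(x)\cup\bigcup_{i\in S}\big(T_i(x)\setminus\{i\}\big).$$
This set is disjoint from $S$ and has at most $K+(s-1)L$ elements.

We claim that $U(x,S)\cap S'\ne\emptyset$ whenever $(x,S)$ precedes $(x',S')$. Otherwise, $x$ and $x'$ both agree with $\bar x$ on $U(x,S)$. In particular, $x'\in F(x)$. By the choice of the order, $x$ and $x'$ then select the same entry of the list, so $\omega(x')=\omega(x)$. The two pairs are distinct, so $S\neq S'$, and there is an index $i\in S\setminus S'$. Now $x'_i=\bar x_i=1-x_i$, and thus $x'$ agrees with $x^{\{i\}}$ on all of $T_i(x)$. Consequently, $(x',\omega(x'))$ violates a row, a contradiction.

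By Theorem 4, at most $\binom{K+sL}{L}\le(K+sL)^L/L!$ pairs belong to $\bar x$. Summing over $\bar x$ and comparing with the lower bound yields $2^L|Y|\le2^n$. ∎

**Theorem 18.** *Let $X\subseteq\{0,1\}^n$ be non-trivial, and let $\lambda\ge0$. If at least $2^{n-\lambda}$ points of $X$ have at least $k$ infeasible neighbors each, then for all $p,q\ge0$,*
$$\sigma_{p,q}(X)\ge\frac{k}{40\Delta+10\lambda}.$$

*Proof.* Let $s:=\sigma_{p,q}(X)$, $K:=2(p+1)ts$, and $L:=\lfloor3p^2+\lambda\rfloor+1$. Suppose that $k\ge5K+10sL$. By Lemma 17, each class of Lemma 16 contains at most $2^{n-L}$ of the points in question. Their total number is then at most $2^{3p^2+n-L}<2^{n-\lambda}$, a contradiction. Therefore,
$$k<10s\big((p+1)t+1+3p^2+\lambda\big)\le10s(4\Delta+\lambda).\qquad∎$$

### 5.3 The Minimum Sparsity in the Worst and the Typical Case

We can now prove the main result.

**Theorem 19.** *For all $n\ge1$ and $p,q\ge0$,*
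$$\frac{n}{50\Delta}\ \le\ \sigma_{p,q}(X_{\rm even})\ \le\ \max_X\sigma_{p,q}(X)\ \le\ 2+\Big\lceil\frac{224\,n}{\Delta}\Big\rceil,$$
*where $X$ ranges over the non-trivial subsets of $\{0,1\}^n$. Moreover, as $n\to\infty$, a $1-o(1)$ fraction of all sets $X\subseteq\{0,1\}^n$ satisfies both*

a) *$\sigma_{p,q}(X)\ge n/(800\Delta)$ for all $p,q\ge0$, and*

b) *$2+\frac{n-5}{q+1}\le\sigma_{0,q}(X)\le3+\lceil n/q\rceil$ for all $q\ge1$.*

*Proof.* Each of the $2^{n-1}$ points of $X_{\rm even}$ has $n$ infeasible neighbors. The first statement thus follows from Theorem 12 and from Theorem 18 with $\lambda=1$.

For the remaining statements, let $X$ be uniformly random. Each of the $n2^{n-1}$ edges of the cube has exactly one feasible endpoint with probability $1/2$, and these events are pairwise independent. By Chebyshev's inequality, at least $n2^n/5$ edges have this property with probability $1-o(1)$. Feasible points with fewer than $n/10$ infeasible neighbors account for at most $n2^n/10$ of these edges. Hence, at least $2^n/10$ feasible points have at least $n/10$ infeasible neighbors. Theorem 18 with $\lambda=4$ gives a).

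For b), greedily choose at least $2^n/n^2$ binary points with pairwise Hamming distance at least three. Each of them is infeasible and has exactly $n-3$ feasible neighbors with probability $\binom n32^{-n-1}$. These events are independent, so one of them occurs with probability $1-e^{-\Omega(n)}$. An infeasible face containing such a point must fix at least $n-3$ coordinates, which shows $\kappa(X)\ge n-3$. For $n\ge6$, Theorem 5 then excludes sparsity two and gives the lower bound. The upper bound is Proposition 9 a). ∎

Since $\sigma_{p,q}(X)\ge1$, the minimum sparsity is $\Theta(1+n/\Delta)$ in the worst case and for almost all sets. For continuous variables, b) also gives the leading constant: almost all sets have $\sigma_{0,q}(X)=(1+o(1))\,n/q$ if $q\to\infty$ and $q=o(n)$.

**Corollary 20.** *For $3\le s\le n$, let $t(n,s)$ be the smallest number of auxiliary variables that suffices for an $s$-sparse formulation of every non-trivial subset of $\{0,1\}^n$. Then $t(n,s)+1=\Theta(\sqrt{n/s})$.*

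*Proof.* We have $\Delta\le(t+1)^2$, with equality for $q=0$. By Theorem 19, the condition $(t+1)^2\ge n/(50s)$ is necessary, and $(t+1)^2\ge224n/(s-2)$ is sufficient. ∎

The assumption $s\ge3$ cannot be dropped. The mixed-integer solutions of a 2-sparse system are closed under coordinatewise medians, cf. [13], whereas $X_{\rm even}$ is not for $n\ge3$.

Theorem 18 also applies to sets defined by a single inequality.

**Example 21.** Let $n$ be even, and consider the knapsack set $X=\{x\in\{0,1\}^n:\mathbb 1^\top x\le n/2\}$. It contains $\binom n{n/2}\ge2^n/(n+1)$ points with $n/2$ infeasible neighbors. Thus,
$$\sigma_{p,q}(X)\ge\frac{n}{80\Delta+20\log(n+1)}.$$
Together with Theorem 12, this shows that the smallest number of auxiliary variables in a 3-sparse formulation of $X$ is $\Theta(\sqrt n)$. With continuous variables only, Theorem 5 and $\kappa(X)=n/2+1$ show that at least $n/2-2$ are needed.

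### 5.4 Size and Coefficients of Sparse Formulations

In the original space, minimum sparsity can be attained with left-hand side coefficients in $\{0,\pm1\}$, see [9, Remark 19]. This is no longer true for a prescribed number of auxiliary variables.

**Proposition 22.** *An $s$-sparse formulation of $X_{\rm even}$ with $m$ inequalities and $t$ auxiliary variables satisfies*
$$n<10s\big(2+t\log(2^sm+1)\big).$$

*Proof.* Substituting binary values for $x$ in the rows produces at most $m':=2^sm$ inequalities on $\mathbb R^t$. Choose a witness for every feasible point, and group the points according to which of these inequalities their witness satisfies. After a slight increase of the right-hand sides, different groups correspond to different open cells of a hyperplane arrangement. There are thus at most $\sum_{i\le t}\binom{m'}i\le(m'+1)^t$ groups.

Within a group, each chosen witness is a witness for all points. Lemma 17 with $K=0$ and $L=\lfloor n/(10s)\rfloor$ therefore gives $2^{n-1}\le(m'+1)^t\,2^{n-L}$, which implies the assertion. ∎

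Hence, every 3-sparse formulation of $X_{\rm even}$ with $O(\sqrt n)$ auxiliary variables has $2^{\Omega(\sqrt n)}$ inequalities. If its left-hand side coefficients are integers of absolute value at most $c$, we may assume $m\le((n+t)(2c+1))^3$, so $c\ge2^{\Omega(\sqrt n)}$ as well. With coefficients in $\{0,\pm1\}$, sparsity three requires $\Omega(n/\log n)$ auxiliary variables.

## 6 Conclusion

For every number of integer and continuous auxiliary variables, we determined the minimum sparsity of binary sets up to a constant factor, both in the worst case and for almost all sets. Until constant sparsity is reached, $t$ continuous variables reduce the worst-case sparsity by a factor of order $t$, while $t$ general integer variables reduce it by a factor of order $t^2$.

Several questions remain open. For individual sets, our bounds need not meet, and it would be interesting to find a combinatorial parameter that approximates $\sigma_{p,q}(X)$ for every $X$. We also made no attempt to optimize the constants in Theorem 19. Finally, the 3-sparse formulation of Proposition 11 has $2^{\Theta(n)}$ inequalities when $J=L=\lceil\sqrt n\rceil$, whereas Proposition 22 only requires $2^{\Omega(\sqrt n)}$. Does the parity set have a 3-sparse formulation with $O(\sqrt n)$ auxiliary variables and $2^{O(\sqrt n)}$ inequalities?
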